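# ON THE HOMOGENIZATION AND DISCRETIZATION OF NON-CONVEX MIN/SUP PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study problems in which finitely many players alternately minimize and maximize an integral functional on a cube, with zero boundary values. The integrand is locally Lipschitz, has $p$-growth, and is coercive for each player, but it need not be convex or concave. We prove that these problems homogenize in periodic and in stationary ergodic media, although the payoffs may have no lopsided limit. In the limit problem, every player commits to a corrector together with a state. We also prove that finite element approximations converge when the first mesh size and the ratios of successive mesh sizes tend to zero, and that no fixed refinement factor suffices in general.

## 1. Introduction

Let $\Omega=(0,1)^d$, and let $k$ players move in turn, each knowing the earlier moves. Player $i$ chooses $\alpha_i=(u_i,a_i)$, where $u_i\in W_0^{1,p}(\Omega;\mathbb R^m)$ is a state and $a_i$ is a control with values in a compact metric space. We consider the problem of finding

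$$\operatorname{val}J=\inf_{\alpha_1}\ \sup_{\alpha_2}\ \inf_{\alpha_3}\cdots J(\alpha_1,\dots,\alpha_k),\tag{1.1}$$

and the optimal or nearly optimal moves of the first player, where $u=(u_1,\dots,u_k)$ and

$$J=\int_\Omega f(x,u,\nabla u_1,a_1,\dots,\nabla u_k,a_k)\,dx+G(u).\tag{1.2}$$

For $k=2$, the optimal first moves are the min/sup points of $J$. Penalized Stackelberg problems have this form with $k=3$. Throughout, $f$ is locally Lipschitz, has growth of order $p\in(1,\infty)$, and is coercive for each player in that player's gradient. The term $G$ is continuous on $L^p$ and of lower order. There need not be a saddle point, and the order of play matters.

The standard tool for the stability of min/sup points is the lopsided convergence of Attouch and Wets [3] (see [18] for its later development). Bagh [6] adapted it to non-compact spaces in order to discretize non-convex control problems, and pointed to Stackelberg problems as a further application. This theory starts from a bivariate function that is proposed as the limit. When the data oscillate, such a function may not exist, even for quadratic integrands. One then needs to know whether the values converge at all, and to what.

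For a single minimization, the answer is known in periodic media [17] and in random media [7, 10, 12, 16], and two-scale descriptions of the limit are available for convex integrands [13]. Convex-concave functionals were treated by Azé, Attouch, and Wets [4] through duality. We are not aware of a general homogenization theorem for (1.1) with $k\ge2$ outside that setting. For differential games with feedback, the analogous statement is false, by Ziliotto's counterexample for non-convex Hamilton–Jacobi equations in ergodic media [20].

Our main result, Theorem 4.1, shows that (1.1) homogenizes for every $k$ in periodic and stationary ergodic media, and it identifies the limit. Each player announces a macroscopic state and a microscopic corrector, and later players respond to both. The idea that an adversary must be allowed to respond to oscillations goes back to Warga's hyperrelaxed adverse controls [19].

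Section 3 develops the convergence theory and proves a compactness theorem for arbitrary sequences of integrands with uniform bounds. Section 4 contains the homogenization theorem and its consequence for Stackelberg problems. Section 5 treats finite dimensional approximations.

The recursive distance and the countable selection argument of Section 3 are modelled on the back-and-forth method and the Löwenheim–Skolem argument of model theory [14]. The cut-off construction is the usual one of $\Gamma$-convergence [9], and the use of a subadditive process follows Dal Maso and Modica [10]. Lemma 4.2 is related to the local character of the $G$-closure, proved for convex energies in [5].

## 2. Preliminaries

Let $1<p<\infty$ and let $A$ be a nonempty compact metric space. Cubes and boxes are open, with edges parallel to the axes. We use the $\ell^1$ norm on $\mathbb R^d$. For $\xi\in\mathbb R^{m\times d}$, $|\xi|$ is the largest Euclidean norm of a column. Thus a map on a cube is $\lambda$-Lipschitz exactly when $|\nabla u|\le\lambda$ a.e. We write

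$$\chi_{Q,t}(x)=\min\{1,\ t^{-1}\operatorname{dist}(x,\mathbb R^d\setminus Q)\}.$$

A *pair* on a cube is $\alpha=(u,a)$, with $u\in W^{1,p}$ and $a$ measurable with values in $A$. We put $D\alpha=(\nabla u,a)$, and call $\alpha$ $\lambda$-Lipschitz if $u$ is. A *move* is a pair on $\Omega$ with $u\in W^{1,p}_0$. The integrand is written $f(x,s,z_1,\dots,z_k)$, with $s\in(\mathbb R^m)^k$ and $z_i=(\xi_i,a_i)$. We assume the following.

**(A1)** The function $f$ is measurable in $x$. It is Lipschitz in $(s,z)$ on bounded sets, uniformly in $x$.

**(A2)** With $X=\sum_{i\text{ odd}}|\xi_i|^p$ and $Y=\sum_{i\text{ even}}|\xi_i|^p$,

$$C_0^{-1}X-C_0(1+Y)\le f\le C_0(1+X)-C_0^{-1}Y.$$

**(A3)** The functional $G$ is continuous on $L^p$, and $|G(u)|\le C(1+\|u\|_p^q)$ for some $q\in[0,p)$.

For a family of integrands, the constants in (A1) and (A2) are always assumed to be uniform.

Let $V_i(\alpha_1,\dots,\alpha_i)$ be the value after $i$ moves. So $V_k=J$, and $V_{i-1}$ is the infimum of $V_i$ over $\alpha_i$ for odd $i$ and the supremum for even $i$. A move $\alpha_i$ is *$\eta$-optimal* if $|V_i-V_{i-1}|\le\eta$. Let $X_i$ and $Y_i$ be the sums of $\|\nabla u_l\|_p^p$ over odd and even $l\le i$. Then

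$$C^{-1}X_i-C(1+Y_i)\le V_i\le C(1+X_i)-C^{-1}Y_i.\tag{2.1}$$

For $i=k$ this follows from the Poincaré and Young inequalities. It passes from $i$ to $i-1$ because $u_i=0$ is allowed. In particular, a $1$-optimal move satisfies

$$\|\nabla u_i\|_p^p\le C(1+X_{i-1}+Y_{i-1}).\tag{2.2}$$

The *reduced cost* of the first player is $W(u)=\inf_aV_1(u,a)$. We set $W=+\infty$ at elements of $L^p$ that this player cannot use, and write $\operatorname{cl}W$ for the lower semi-continuous envelope in $L^p$.

We need three known results. The first is Lipschitz truncation.

**THEOREM 2.1** (see [1, 11]). *Let $u\in W_0^{1,p}(\Omega;\mathbb R^m)$, and let $g$ be the maximal function of $|\nabla u|1_\Omega$. Then $\|g\|_p\le C\|\nabla u\|_p$. For every $\mu>0$, there is a $C\mu$-Lipschitz map $u^\mu$, vanishing on $\partial\Omega$, such that $u^\mu=u$ a.e. on $\{g\le\mu\}$. In particular, $|\nabla u^\mu|\le C\min\{g,\mu\}$ a.e.*

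Let $\tau$ be an ergodic measure preserving action of $\mathbb Z^d$ on a standard probability space $(\Sigma,\mathbb P)$. A jointly measurable field $g(\omega,y)$ is *stationary* if $g(\tau_j\omega,y)=g(\omega,y+j)$ for $j\in\mathbb Z^d$. Its mean is $\langle g\rangle=\mathbb E\int_\Omega g\,dy$.

**THEOREM 2.2** (see [2, 10]). *Let $\Phi(\omega,B)\in[0,|B|]$ be defined for boxes $B$ and measurable in $\omega$. Suppose that it is subadditive under finite partitions into boxes, and that $\Phi(\tau_j\omega,B)=\Phi(\omega,B+j)$. Then there is a constant $\gamma$ such that, for every cube $Q$, almost surely $\Phi(\omega,tQ)/|tQ|\to\gamma$ as $t\to\infty$.*

In particular, a bounded stationary field satisfies $g(\omega,\cdot/\epsilon)\to\langle g\rangle$ weakly\* in $L^\infty(\Omega)$, almost surely.

The action is *free* if $\tau_j\omega\ne\omega$ almost surely for each $j\ne0$. The third result is the Rokhlin lemma.

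**THEOREM 2.3** (see [8, 15]). *If the action is free, then for all $N\in\mathbb N$ and $\delta>0$ there is a measurable $T\subset\Sigma$ such that the sets $\tau_jT$, $j\in\{0,\dots,N-1\}^d$, are disjoint and $N^d\,\mathbb P(T)>1-\delta$.*

Finally, we fix a countable set $U_0$ of Lipschitz maps vanishing on $\partial\Omega$. We choose it so that, for each integer $\lambda$, its $\lambda$-Lipschitz members are dense among all such $\lambda$-Lipschitz maps for the norm $\|u\|_\infty+\|\nabla u\|_1$.

## 3. Lopsided convergence and correctors

In the sense of [3], bivariate functions $K_n$ lopsided converge to $K$ when two conditions hold.

(i) Whenever $u_n\to u$, each $v$ is the limit of some $v_n$ with $\liminf K_n(u_n,v_n)\ge K(u,v)$.

(ii) Each $u$ is the limit of some $u_n$ such that $\limsup K_n(u_n,v_n)\le K(u,v)$ whenever $v_n\to v$.

*Example 3.1.* Let $\theta$ be $1$-periodic, equal to $1$ and $-1$ on the two halves of $(0,1)$. On $H_0^1(0,1)^2$, with the weak topology, let

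$$K_n(u,v)=\int_0^1\big(u'^2+2\theta(nx)u'v'-v'^2\big)\,dx.$$

No subsequence has a lopsided limit $K$. Indeed, given $v$, let $u_n'=-\theta(nx)v'+t_n$, where the constants $t_n\to0$ restore the boundary condition. Then $u_n\rightharpoonup0$, and (i) gives $K(0,v)\le-2\|v'\|_2^2$ for all $v$. Now take the sequence given by (ii) for $u=0$. The choice $v_n=0$ shows that it converges strongly. Hence $K_n(u_n,v)\to-\|v'\|_2^2$, which contradicts (ii) for $v\ne0$.

The version in [6, Definition 3.4], with the norm and weak topologies, fails too. It gives the same upper bound for $K(0,\cdot)$, and it requires $w_n\rightharpoonup v$ with $K(0,w_n)\ge-\|v'\|_2^2-o(1)$ along a subsequence.

The saddle value of the cell problem is $2\xi_1^2-2\xi_2^2$, but this integrand gives wrong min/sup values. Add the term $G=4|\int_0^1\zeta'v\,dx|$, where $\zeta=\sqrt2\cos2\pi x$. The function $\sup_v(K_n+G)$ is convex and even in $u$, so its minimum is at $u=0$ and equals $\sup_t(4|t|-t^2)=4$. The cell integrand gives $\sup_t(4|t|-2t^2)=2$.

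We therefore keep the oscillations as part of each move. Let $f_n$ be a sequence of integrands, with payoffs $J_n$ and a common term $G$.

*Definition 3.2.* A *corrector* is a sequence $c=(w_n,b_n)$ of pairs on $\Omega$ with bounded Lipschitz constants and $\|w_n\|_\infty\to0$. A set $\mathcal C$ of correctors has *effective integrand* $\bar f$ if, for all $c_i=(w_{i,n},b_{i,n})\in\mathcal C$ and all constant $s,\xi_i$,

$$f_n(\cdot,s,\xi_1+\nabla w_{1,n},b_{1,n},\dots,\xi_k+\nabla w_{k,n},b_{k,n})\overset{*}{\rightharpoonup}\bar f(\cdot,s,\xi_1,c_1,\dots,\xi_k,c_k)\tag{3.1}$$

in $L^\infty(\Omega)$. We use a version of $\bar f$ that is locally Lipschitz in $(s,\xi)$.

An *extended move* $\pi=(u,c(\cdot))$ consists of a Lipschitz map $u$ vanishing on $\partial\Omega$, a partition of $\Omega$ into equal dyadic cubes $Q$, and a function $c(\cdot)$ with a constant value $(w_n^Q,b_n^Q)\in\mathcal C$ on each $Q$. The *extended problem* is (1.1), played with extended moves and the payoff

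$$\bar J(\pi_1,\dots,\pi_k)=\int_\Omega\bar f(x,u,\nabla u_1,c_1(x),\dots,\nabla u_k,c_k(x))\,dx+G(u).\tag{3.2}$$

Its intermediate values and reduced cost are denoted by $\bar V_i$ and $\bar W$.

The *realization* of $\pi$ is the move

$$\pi^n=\Big(u+\sum_Q\chi_{Q,t_n^Q}\,w_n^Q,\ \ b_n^Q\text{ on }Q\Big),\qquad t_n^Q=\|w_n^Q\|_\infty^{1/2},$$

where terms with $w_n^Q=0$ are omitted. Its state tends uniformly to $u$, and its gradient is bounded on $Q$ by $|\nabla u|+|\nabla w_n^Q|+o(1)$. Outside a set whose measure tends to zero, $D\pi^n=(\nabla u+\nabla w_n^Q,b_n^Q)$. Approximating $(u_i,\nabla u_i)$ by step functions, we obtain from (A1) and (3.1) that

$$J_n(\pi_1^n,\dots,\pi_k^n)\to\bar J(\pi_1,\dots,\pi_k).\tag{3.3}$$

Unlike lopsided limits, extended limits always exist along a subsequence.

**THEOREM 3.3.** *Let $f_n$ satisfy (A1) and (A2). There are a subsequence and a countable set of correctors along it, having an effective integrand, such that $\operatorname{val}J_n\to\operatorname{val}\bar J$ for every $G$ satisfying (A3).*

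Because $G$ is arbitrary, convergence of values gives convergence of min/sup points.

**PROPOSITION 3.4.** *Suppose that $\operatorname{val}J_n\to\operatorname{val}\bar J$ holds with $G+M\min\{1,\|u_1-w\|_p\}$ in place of $G$, for all integers $M\ge0$ and all $w$ in a dense subset of $L^p$. Then $W_n$ epi-converges to $\operatorname{cl}\bar W$ in $L^p$. Every sequence with $W_n(u_n)-\inf W_n\to0$ is relatively compact in $L^p$, and its cluster points minimize $\operatorname{cl}\bar W$.*

*Proof.* By (2.1), $W_n(u)\ge C^{-1}\|\nabla u\|_p^p-C$. This gives the compactness, and it shows that $\bar W$ is bounded below. The perturbed values are $\inf_u\big(W_n(u)+M\min\{1,\|u-w\|_p\}\big)$. They are $M$-Lipschitz in $w$, so they converge for every $w$ to the same expression for $\bar W$. The supremum over $M$ of their lower (upper) limits is the lower (upper) epi-limit of $W_n$ at $w$ [9, Chapter 9]. Both epi-limits therefore equal $\operatorname{cl}\bar W(w)$, and the last assertion follows. $\square$

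The proofs of Theorem 3.3 and of both applications rest on four lemmas. The first replaces compactness of the strategy spaces.

**LEMMA 3.5.** *For $\lambda\ge1$ and $\eta>0$, there is an integer $\lambda'(\lambda,\eta)\ge\lambda$, depending on $f$ only through $C_0$, with the following property. After any $\lambda$-Lipschitz moves $\alpha_1,\dots,\alpha_{i-1}$, player $i$ has an $\eta$-optimal move that is $\lambda'$-Lipschitz.*

*Proof.* Fix $\delta\in(0,1)$ and an integer $N$. We continue the given moves to two complete plays $(\alpha_l)$ and $(\beta_l)$. For odd $l\ge i$, choose $\alpha_l$ to be $\delta$-optimal in the first play, and let $\beta_l$ be its truncation at a level $\mu_l$, with the same control. For even $l\ge i$, choose $\beta_l$ to be $\delta$-optimal in the second play, and let $\alpha_l$ be its truncation. By (2.2) and Theorem 2.1, all these moves are bounded in $W^{1,p}$, independently of $N$ and of the levels.

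The levels are chosen as the plays proceed. Let $I_{i-1}$ be the interval of length $N^{k-i+1}$ starting at $\log_2\lambda$. Let $g_l$ be the maximal function of the move that is truncated at step $l$. The function

$$t\mapsto\int_\Omega\min\{g_l,2^t\}^p\,dx$$

is nondecreasing and bounded by $C$. It therefore increases by at most $C/N$ on one of the $N$ equal parts of $I_{l-1}$. Call this part $I_l$, and put $\mu_l=2^{\max I_l}$.

At the end, $I_k=[t,t+1]$ lies in every $I_l$. With $\nu=2^t\ge\lambda$, we have $\mu_l\ge2\nu$ and

$$\int_\Omega\big(\min\{g_l,\mu_l\}^p-\min\{g_l,\nu\}^p\big)\,dx\le C/N.$$

For $E=\Omega\cap\bigcup_{l\ge i}\{g_l>\mu_l\}$, it follows that

$$\nu^p|E|\le C/N,\qquad\int_E\min\{g_l,\mu_l\}^p\,dx\le C/N\quad(l\ge i).\tag{3.4}$$

Outside $E$, the integrands of the two plays agree a.e. On $E$, (A2) bounds the integrand of the second play from above in terms of its odd moves, and that of the first play from below in terms of its even moves. Each of these moves is a truncation or is $\lambda$-Lipschitz. By (3.4), the integral part of $J(\beta)-J(\alpha)$ is at most $C/N$. The states of both plays lie in a fixed compact subset of $L^p$ and differ on a set of measure at most $C/N$. So the difference of the terms $G$ tends to zero uniformly as $N\to\infty$.

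Fix $N$ so large that $J(\beta)\le J(\alpha)+\delta$. Along the first play, the value rises by at most $\delta$ at each step. Along the second, it falls by at most $\delta$. Hence

$$\begin{aligned}V_{i-1}-\delta&\le V_i(\beta_1,\dots,\beta_i)\le J(\beta)+k\delta\le J(\alpha)+(k+1)\delta\\&\le V_i(\alpha_1,\dots,\alpha_i)+(2k+1)\delta\le V_{i-1}+(2k+2)\delta.\end{aligned}$$

Both $\alpha_i$ and $\beta_i$ are thus $(2k+2)\delta$-optimal, and one of them is $C\lambda2^{N^k}$-Lipschitz. $\square$

We next define a distance between partly played problems. Fix positive integers $\Lambda=(\lambda_1,\dots,\lambda_k)$, put $r=5\max_i\lambda_i$, and restrict the variables to $|s_l|,|\xi_l|\le r$. Let $L$ bound our integrands and their Lipschitz constants on this compact set. Let $\mathcal F_i$ be the set of functions $F(x,s,z_{i+1},\dots,z_k)$ that are measurable in $x\in\Omega$, bounded by $L$, and $L$-Lipschitz in the other variables. Put $\|F\|=\int_\Omega\sup_{s,z}|F|\,dx$.

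For $F\in\mathcal F_{i-1}$ and an $r$-Lipschitz pair $\alpha$, the substitution $z_i=D\alpha(x)$ gives $F[\alpha]\in\mathcal F_i$, and

$$\|F[\alpha]-\tilde F[\beta]\|\le\|F-\tilde F\|+L\int_\Omega\operatorname{dist}(D\alpha,D\beta)\,dx.\tag{3.5}$$

Let $U_i$ be the compact space of $\lambda_i$-Lipschitz maps on $\Omega$ modulo constants, with distance $\operatorname{osc}(u-v)$. The *position* of a $\lambda_i$-Lipschitz pair $\alpha=(u,a)$ for $F\in\mathcal F_{i-1}$ is $(u,F[\alpha])\in U_i\times\mathcal F_i$. Let $\mathcal M(F)$ be the set of all these positions. No boundary condition is imposed here.

We define pseudometrics $\Delta$ by backward induction. On $\mathcal F_k$, let

$$\Delta(F,\tilde F)=\sup_{s}\ \sup_{\text{boxes }B\subset\Omega}\Big|\int_B(F-\tilde F)(x,s)\,dx\Big|.$$

On $U_i\times\mathcal F_i$, $\Delta$ is the sum of the two distances. On $\mathcal F_{i-1}$, $\Delta(F,\tilde F)$ is the Hausdorff distance between $\mathcal M(F)$ and $\mathcal M(\tilde F)$. By induction, $\Delta(F,\tilde F)\le\|F-\tilde F\|$.

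The space $\mathcal F_k$ is totally bounded by the Arzelà–Ascoli theorem, and total boundedness passes to the Hausdorff distance. Hence the metric completions $\mathcal X_i$ of $\mathcal F_i$, and the spaces $\mathcal P_i=U_i\times\mathcal X_i$, are compact. Taking closures and Hausdorff limits, we regard $\mathcal M(F)$ as a compact subset of $\mathcal P_i$ for every $F\in\mathcal X_{i-1}$. The function

$$e(P,F)=\operatorname{dist}(P,\mathcal M(F))$$

is $1$-Lipschitz in each argument.

For a cube $Q=x_0+\ell\,\Omega$, put $F_Q(y,\cdot)=F(x_0+\ell y,\cdot)$ and $u_Q(y)=\ell^{-1}u(x_0+\ell y)$. For $P=(u,H)$, put $P_Q=(u_Q,H_Q)$. A Lipschitz map on $Q\subset\Omega$ extends to $\Omega$ with the same constant, by composition with the coordinatewise projection onto $\bar Q$. Therefore

$$\mathcal M(F_Q)=\{P_Q\mid P\in\mathcal M(F)\},\tag{3.6}$$

and induction gives $\Delta(F_Q,\tilde F_Q)\le\Delta(F,\tilde F)/|Q|$. So restriction extends to the completions, and (3.6) remains true there. The map $Q\mapsto F_Q$ is continuous. For $F\in\mathcal F_i$ this holds even in $\|\cdot\|$, and the general case follows from the last bound.

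Below, $\Theta$ denotes a function $Ct^\vartheta$ with $0<\vartheta\le1$. It may change from line to line, but depends only on $\Lambda$, $L$, $A$, and the dimensions. For a finite family of disjoint cubes $Q\subset\Omega$ and numbers $t_Q\ge0$, we write

$$\operatorname{Av}t_Q=\sum_Q|Q|\,t_Q+\Big|\Omega\setminus\bigcup Q\Big|.$$

**LEMMA 3.6.** *For every such family of cubes,*

(a) *$\Delta(F,\tilde F)\le\Theta\big(\operatorname{Av}\Delta(F_Q,\tilde F_Q)\big)$ for $F,\tilde F\in\mathcal X_i$;*

(b) *$e(P,F)\le\Theta\big(\operatorname{Av}e(P_Q,F_Q)\big)$ for $P\in\mathcal P_i$ and $F\in\mathcal X_{i-1}$.*

*Proof.* By continuity, we may work with actual integrands. Part (a) is clear for $i=k$, since the intersection of a box with a cube is a box. By (3.6), part (b) for $i$ implies part (a) for $i-1$. It remains to deduce (b) for $i$ from (a) for $i$.

Let $P=(u,H)$ and $t^3>\operatorname{Av}e(P_Q,F_Q)$. Choose $\lambda_i$-Lipschitz pairs $(v^Q,b^Q)$ on the cubes so that the distances $\delta_Q$ from their rescaled positions to $P_Q$ satisfy $\operatorname{Av}\delta_Q\le t^3$. Keep only the cubes with $\delta_Q\le t^2$. They cover $\Omega$ up to measure $t+t^3$.

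On a kept cube of side $\ell_Q$, add a constant to $v^Q$ so that $|v^Q-u|\le t^2\ell_Q$. Put

$$v=\frac1{1+t}\Big(u+\sum_{Q\text{ kept}}\chi_{Q,t\ell_Q}\,(v^Q-u)\Big).\tag{3.7}$$

Let $b=b^Q$ on the kept cubes, let $b$ be constant elsewhere, and put $\beta=(v,b)$. Then $|\nabla v|\le(\lambda_i+t)/(1+t)\le\lambda_i$ and $\operatorname{osc}(v-u)\le Ct$. On a kept cube, $v=v^Q/(1+t)$ outside a layer of relative measure $Ct$. So (3.5) gives $\Delta(F[\beta]_Q,H_Q)\le Ct$ there. By (a), the position of $\beta$ is within $\Theta(t)$ of $P$. $\square$

For $F\in\mathcal F_i$, define $V_i^\Lambda(u_1,\dots,u_i;F)$ as follows. For $i=k$, it is $\int_\Omega F(x,u(x))\,dx+G(u)$. The function $V^\Lambda_{i-1}$ is the infimum or supremum, according to the parity of $i$, of $V_i^\Lambda(u_1,\dots,u_i;F[\alpha_i])$ over $\lambda_i$-Lipschitz moves $\alpha_i$. The arguments $u_l$ range over $r$-Lipschitz maps vanishing on $\partial\Omega$.

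**LEMMA 3.7.** *Each $V_i^\Lambda$ is uniformly continuous with respect to the uniform norm of $u_1,\dots,u_i$ and the distance $\Delta$.*

*Proof.* Let $i=k$. Replacing $u$ by a step function on a grid of side $1/N$ gives

$$\Big|\int_\Omega(F-\tilde F)(x,u(x))\,dx\Big|\le C/N+N^d\Delta(F,\tilde F).$$

The integral is Lipschitz in $u$, and $G$ is uniformly continuous on compact sets. This proves the case $i=k$.

Now let $F,\tilde F\in\mathcal F_{i-1}$ with $\Delta(F,\tilde F)<t^3$, and let $P$ be the position of a $\lambda_i$-Lipschitz move for $\tilde F$. Formula (3.7), with the single cube $\Omega$, preserves zero boundary values. It therefore gives a move whose position for $F$ is within $\Theta(t)$ of $P$. The same holds with $F$ and $\tilde F$ exchanged, so uniform continuity passes from $i$ to $i-1$. $\square$

*Definition 3.8.* Fix extended moves $\pi_1,\dots,\pi_{i-1}$, and put $F_n=f_n[\pi_1^n]\cdots[\pi_{i-1}^n]$. A set $\Pi$ of extended moves is *sufficient* after this history if the following holds for all large $\lambda$ and every $\Lambda$ with $\lambda_1=\dots=\lambda_{i-1}=\lambda$. Given $\delta>0$ and $\lambda_i$-Lipschitz moves $\beta_n=(v_n,b_n)$ along any subsequence, there is $\pi\in\Pi$ whose realizations $\pi^n=(u^n,a^n)$ are eventually $5\lambda_i$-Lipschitz and satisfy, along that subsequence,

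$$\liminf_n\big(\|u^n-v_n\|_\infty+\Delta(F_n[\pi^n],F_n[\beta_n])\big)\le\delta.\tag{3.8}$$

**LEMMA 3.9.** *Let $\Pi$ be sufficient, and suppose that $V_{i,n}(\pi_1^n,\dots,\pi_{i-1}^n,\pi^n)$ has a limit $Z(\pi)$ for every $\pi\in\Pi$. Then $V_{i-1,n}(\pi_1^n,\dots,\pi_{i-1}^n)$ tends to $\inf_\Pi Z$ for odd $i$, and to $\sup_\Pi Z$ for even $i$.*

*Proof.* The two cases are symmetric, so let $i$ be odd. Clearly $\limsup V_{i-1,n}\le\inf_\Pi Z$.

Given $\eta>0$, take $\lambda$ large, $\lambda_i=\lambda'(\lambda,\eta)$, and $\lambda_{l+1}=\lambda'(5\lambda_l,\eta)$ for $l\ge i$. By Lemma 3.5 and backward induction, $V_{i,n}$ differs from the corresponding $V_i^\Lambda$ by at most $k\eta$ whenever the $i$th move is $5\lambda_i$-Lipschitz.

Along a subsequence realizing $\liminf V_{i-1,n}$, choose $\eta$-optimal $\lambda_i$-Lipschitz moves $\beta_n$. Take $\pi$ from (3.8), with $\delta$ small enough for Lemma 3.7. Then $Z(\pi)\le\liminf V_{i-1,n}+(2k+2)\eta$. $\square$

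*Proof of Theorem 3.3.* We build $\mathcal C$ by performing countably many tasks. A task consists of a possibly empty history $\pi_1,\dots,\pi_{i-1}$, a rational $\delta>0$, and a vector $\Lambda$ for which each $\pi_l^n$ is eventually $\lambda_l$-Lipschitz. The history must use states from $U_0$ and correctors already collected.

Since $\mathcal P_i$ is compact, there are $\lambda_i$-Lipschitz moves $(v_n^j,b_n^j)$, $j\le N$, with $N$ independent of $n$, whose positions for $F_n$ are $\delta$-dense among the positions of all such moves. Pass to a subsequence along which $v_n^j\to v^j$ uniformly, and add the correctors $c^j=(v_n^j-v^j,b_n^j)$ to $\mathcal C$. The realization of $(v^j,c^j)$ is $(\lambda_i+o(1))$-Lipschitz, and it equals $(v_n^j,b_n^j)$ outside a set whose measure tends to zero. For any sequence $\beta_n$, one index $j$ serves for infinitely many $n$. This gives (3.8).

Each task creates countably many new tasks, so we can order them in such a way that all are performed. Take a diagonal subsequence. Then take a further one along which (3.1) holds for all rational $s,\xi$, and hence for all $s,\xi$.

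By (3.5) and the density of $U_0$, property (3.8) extends to arbitrary histories. Thus the set of all extended moves is sufficient after every history. The construction does not involve $G$. Starting from (3.3) and applying Lemma 3.9 for $i=k,\dots,1$, we obtain the theorem. $\square$

## 4. Application I: homogenization

In a stationary medium, no subsequence is needed and the correctors can be named in advance. We treat two cases together.

**(R)** The action $\tau$ is free and ergodic, and stationarity is as in Section 2.

**(P)** There is no randomness. A function is called stationary if it is $N\mathbb Z^d$-periodic for some integer $N$, which may depend on the function. Its mean is $\langle\cdot\rangle$.

Freeness does not restrict the medium. The product of an ergodic action with a Bernoulli shift is free and ergodic, and passing to it leaves $f$ unchanged.

Let $f(\omega,y,s,z)$ be stationary, and let $J_\epsilon$ be the payoff with integrand $f(\omega,x/\epsilon,s,z)$. A *stationary corrector* is a pair $c=(\phi,b)$ of stationary fields with values in $\mathbb R^m$ and $A$, where $\phi$ is bounded and Lipschitz in $y$, uniformly in $\omega$. Put

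$$\bar f(s,\xi_1,c_1,\dots,\xi_k,c_k)=\big\langle f(\omega,y,s,\xi_1+\nabla\phi_1,b_1,\dots,\xi_k+\nabla\phi_k,b_k)\big\rangle.\tag{4.1}$$

Let $\bar J$ be the deterministic extended problem (3.2) in which all stationary correctors are allowed. The following is our main theorem.

**THEOREM 4.1.** *In case (R) or (P), let $f$ and $G$ satisfy (A1)–(A3). Then, almost surely,*

$$\lim_{\epsilon\to0}\operatorname{val}J_\epsilon=\inf_{(u_1,c_1)}\ \sup_{(u_2,c_2)}\ \inf_{(u_3,c_3)}\cdots\Big\{\int_\Omega\bar f(u,\nabla u_1,c_1,\dots,\nabla u_k,c_k)\,dx+G(u)\Big\}.$$

*Moreover, almost surely, $W_\epsilon$ epi-converges to $\operatorname{cl}\bar W$ in $L^p$. Asymptotically optimal states of the first player are relatively compact in $L^p$, and their cluster points minimize $\operatorname{cl}\bar W$.*

For fixed $\omega$, a stationary corrector defines the corrector $(\epsilon\phi(\omega,\cdot/\epsilon),b(\omega,\cdot/\epsilon))$. Definition 3.8 and Lemma 3.9 apply to families indexed by $\epsilon$, with sequences $\epsilon_n\to0$ in place of subsequences. We must show that stationary correctors can imitate arbitrary moves, which may oscillate on many scales. This takes two lemmas.

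Call $\sigma\in\mathcal X_i$ *homogeneous* if $\sigma_Q=\sigma$ for every cube $Q\subset\Omega$. Let $\mathcal H_i\subset\mathcal P_i$ be the compact set of positions $(\xi,\sigma)$, where $\xi$ stands for the linear map $y\mapsto\xi y$ and $\sigma$ is homogeneous. Cubes $Q_n$ *shrink nicely* to $x$ if their sides $\ell_n$ tend to zero and $\operatorname{dist}(x,Q_n)=O(\ell_n)$.

**LEMMA 4.2.** *Let $F\in\mathcal X_i$. For almost every $x$, there is a homogeneous $\sigma(x)$ such that $F_{Q_n}\to\sigma(x)$ whenever $Q_n$ shrink nicely to $x$. Likewise, for $P\in\mathcal P_i$ and almost every $x$, the restrictions $P_{Q_n}$ tend to some $P(x)\in\mathcal H_i$.*

*Proof.* The second assertion follows from the first by Rademacher's theorem. By weak\* compactness, $\mathcal X_k=\mathcal F_k$, so for $i=k$ the first assertion follows from Lebesgue's differentiation theorem. Assume the lemma for $i$, and let $F\in\mathcal X_{i-1}$.

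Let $Q(x,\ell)$ be the cube with center $x$ and side $\ell$, and define

$$\Gamma_F(x)(S)=\liminf_{\ell\to0}e(S,F_{Q(x,\ell)}),\qquad S\in\mathcal H_i.$$

This is bounded, Borel in $x$, and $1$-Lipschitz in $S$. Thus $\Gamma_F$ is an integrable map into the separable space $C(\mathcal H_i)$. We claim that

$$\Delta(F,\tilde F)\le\Theta\Big(\int_\Omega g\,dx\Big),\qquad g(x)=\|\Gamma_F(x)-\Gamma_{\tilde F}(x)\|_\infty.\tag{4.2}$$

Let $P\in\mathcal M(F)$. For almost every $x$, the induction hypothesis gives $P_{Q(x,\ell)}\to P(x)\in\mathcal H_i$. By (3.6), $\Gamma_F(x)(P(x))=0$. Hence

$$\liminf_{\ell\to0}e(P_{Q(x,\ell)},\tilde F_{Q(x,\ell)})=\Gamma_{\tilde F}(x)(P(x))\le g(x).$$

Given $\delta>0$, almost every point is therefore the center of arbitrarily small cubes with $e(P_Q,\tilde F_Q)\le|Q|^{-1}\int_Qg+\delta$. By Vitali's theorem, finitely many disjoint such cubes cover $\Omega$ up to measure $\delta$. Lemma 3.6(b) gives $e(P,\tilde F)\le\Theta(\int g+2\delta)$. Letting $\delta\to0$ and exchanging $F$ and $\tilde F$ proves (4.2).

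For $Q=x_0+\ell\,\Omega$, we have $\Gamma_{F_Q}(y)=\Gamma_F(x_0+\ell y)$. Let $x$ be a Lebesgue point of $\Gamma_F$. If $Q_n$ shrink nicely to $x$, then $\Gamma_{F_{Q_n}}$ tends in $L^1$ to the constant $\Gamma_F(x)$. By (4.2), $F_{Q_n}$ converges, and its limit $\sigma(x)$ does not depend on the sequence. For a cube $R\subset\Omega$, the elements $(F_{Q_n})_R$ are restrictions of $F$ to another nicely shrinking sequence. Hence $\sigma(x)_R=\sigma(x)$. $\square$

**LEMMA 4.3.** *Let $F(\omega,y,s,z_i,\dots,z_k)$ be stationary, with the bounds that define $\mathcal F_{i-1}$, and let $S=(\xi,\sigma)\in\mathcal H_i$. There is a constant $\gamma\ge0$ with the following properties.*

(a) *For every cube $Q$, almost surely $\gamma\le\liminf_{\epsilon\to0}e(S,F_{Q/\epsilon})$.*

(b) *For every $\delta\in(0,1)$, there is a stationary corrector $(\phi,b)$ with $|\nabla\phi|\le3\lambda_i$ such that the integrand $H$ obtained from $F$ by setting $z_i=(\xi+\nabla\phi,b)$ satisfies, for every cube $Q$, almost surely*

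$$\limsup_{\epsilon\to0}\Delta(H_{Q/\epsilon},\sigma)\le\Theta(\gamma+\delta).$$

*Proof.* Consider case (R). For a box $B$, put

$$\Phi(\omega,B)=\inf\Big\{\sum_R|R|\,e(S,F_R)+\Big|B\setminus\bigcup R\Big|\Big\},$$

where the infimum is over finite, possibly empty, families of disjoint cubes $R\subset B$. By continuity, rational cubes suffice, so $\Phi$ is measurable. It satisfies the hypotheses of Theorem 2.2. Let $\gamma$ be its limit. The family consisting of $Q/\epsilon$ alone gives (a).

By dominated convergence, there is an integer $N$ with $\mathbb E\,\Phi(\cdot,N\Omega)\le(\gamma+\delta)N^d$. Since $S$ equals all its restrictions, Lemma 3.6(b) and Jensen's inequality give

$$\mathbb E\,e(S,F_{N\Omega})\le\Theta(\gamma+\delta).$$

Put $t^3=\Theta(\gamma+\delta)+\delta$. We may assume $t\le1$, since otherwise a constant corrector will do.

Fix a sequence of $\lambda_i$-Lipschitz pairs on $\Omega$ whose derivatives $D\alpha$ are dense in $L^1$ among those of all such pairs. For each $\omega$, let $(v,\tilde b)$ be the first one whose position for $F_{N\Omega}$ is within $e(S,F_{N\Omega})+\delta$ of $S$. With probability at least $1-t$, this distance is at most $t^2$. On that event, normalize $v$ so that $|v-\xi y|\le t^2$, and put $\psi=\chi_{\Omega,t}\,(v-\xi y)$. Otherwise put $\psi=0$. Then $\psi$ vanishes on $\partial\Omega$ and $|\nabla\psi|\le3\lambda_i$. By (3.5), the variable

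$$g(\omega)=\Delta\big(F_{N\Omega}[(\xi y+\psi,\tilde b)],\sigma\big)$$

satisfies $\mathbb Eg\le Ct$.

Take $T$ from Theorem 2.3. Each of the $N^d$ disjoint sets $\tau_jT$ has the same properties as $T$. Replacing $T$ by one of them, we may assume that $N^d\int_Tg\,d\mathbb P\le\mathbb Eg$. The cubes $R_j=j+N\Omega$ with $\tau_j\omega\in T$ are disjoint. On them, define

$$\phi(\omega,j+Ny)=N\psi(\tau_j\omega,y),\qquad b(\omega,j+Ny)=\tilde b(\tau_j\omega,y),\qquad y\in\Omega.$$

Elsewhere let $\phi=0$ and let $b$ be a fixed element of $A$. This is a stationary corrector, and $\Delta(H_{R_j},\sigma)=g(\tau_j\omega)$.

The stationary field equal to $g(\tau_j\omega)$ on these cubes and to $1$ elsewhere has mean

$$N^d\int_Tg\,d\mathbb P+1-N^d\,\mathbb P(T)\le Ct+\delta.$$

Apply Lemma 3.6(a) to $H_{Q/\epsilon}$ and $\sigma$, using the cubes $R_j$ contained in $Q/\epsilon$. The cubes that cross its boundary occupy a vanishing proportion of it, so the ergodic theorem gives (b).

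In case (P), apply Theorem 2.2 to the period lattice of $F$ and a one-point probability space. Take $N$ to be a multiple of the period, and use all cubes $R_j$ with $j\in N\mathbb Z^d$. $\square$

*Proof of Theorem 4.1.* Fix a history $\pi_l=(u_l,c_l)$, $l<i$. We construct a countable deterministic set $\Pi$ that is almost surely sufficient.

Consider any $\Lambda$ with $\lambda_1=\dots=\lambda_{i-1}$ large, and any dyadic cube $Q$ on which each $c_l$ has a constant value $(\phi_l,b_l)$. Let $\xi_l^Q$ be the mean of $\nabla u_l$ on $Q$. Setting $z_l=(\xi_l^Q+\nabla\phi_l,b_l)$ in $f$ for $l<i$ gives a stationary integrand $F^{(Q)}$. Apply Lemma 4.3 to $F^{(Q)}$, to each $S$ in a countable dense subset of $\mathcal H_i$, and to each rational $\delta$. Let $\Pi$ consist of the extended moves formed from $U_0$ and the countably many correctors so obtained. Fix $\omega$ outside the countably many null sets involved.

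Let $\epsilon_n\to0$, and let $\beta_n=(v_n,b_n)$ be $\lambda_i$-Lipschitz moves. After passing to a subsequence, $v_n\to v$ uniformly and

$$P_n=(v_n,F_n[\beta_n])\to P=(v,H)\quad\text{in }\mathcal P_i.$$

Let $\delta\in(0,1)$ be rational. By Lemma 4.2 and dominated convergence, for a fine enough dyadic partition there are $S^Q=(\xi^Q,\sigma^Q)$ in the dense set such that

$$\sum_Q|Q|\,\Delta(P_Q,S^Q)\le\delta,\qquad\sum_Q\int_Q\Big(|\nabla v-\xi^Q|+\sum_{l<i}|\nabla u_l-\xi_l^Q|\Big)\le2\delta.\tag{4.3}$$

For the second bound, note that the mean of $\nabla v$ on $Q$ is within $\Delta(P_Q,S^Q)$ of $\xi^Q$. By (3.5) and (4.3),

$$\limsup_n\sum_Q|Q|\,\big\|(F_n)_Q-F^{(Q)}_{Q/\epsilon_n}\big\|\le C\delta.\tag{4.4}$$

Let $\gamma_Q$, $c^Q$, and $H^{(Q)}$ be the constant, the corrector, and the integrand that Lemma 4.3 gives for $F^{(Q)}$, $S^Q$, and $\delta$. We have $(P_n)_Q\in\mathcal M((F_n)_Q)$ and $(P_n)_Q\to P_Q$. So (4.3), (4.4), and Lemma 4.3(a) yield

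$$\sum_Q|Q|\,\gamma_Q\le C\delta.$$

Choose a $\lambda_i$-Lipschitz $u\in U_0$ with $\|u-v\|_\infty+\|\nabla u-\nabla v\|_1\le\delta$. Let $\pi\in\Pi$ have state $u$ and corrector $c^Q$ on $Q$. Its realizations are $(4\lambda_i+o(1))$-Lipschitz. By (3.5), (4.3), and (4.4),

$$\limsup_n\sum_Q|Q|\,\big\|F_n[\pi^n]_Q-H^{(Q)}_{Q/\epsilon_n}\big\|\le C\delta.$$

By Lemma 4.3(b) and the concavity of $\Theta$,

$$\limsup_n\sum_Q|Q|\,\Delta\big(H^{(Q)}_{Q/\epsilon_n},\sigma^Q\big)\le\sum_Q|Q|\,\Theta(\gamma_Q+\delta)\le\Theta(\delta).$$

Finally, $\sum_Q|Q|\,\Delta(\sigma^Q,H_Q)\le\delta$. Lemma 3.6(a) now gives $\limsup_n\Delta(F_n[\pi^n],H)\le\Theta(\delta)$. Since $F_n[\beta_n]\to H$ and $\delta$ is arbitrary, $\Pi$ is sufficient.

We now prove, by backward induction on $i$, that for each fixed history

$$V_{i,\epsilon}(\pi_1^\epsilon,\dots,\pi_i^\epsilon)\to\bar V_i(\pi_1,\dots,\pi_i)\quad\text{almost surely}.$$

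For $i=k$, the ergodic theorem gives (3.1) for the finitely many correctors involved, and (3.3) applies. For the step from $i$ to $i-1$, add to $\Pi$ a sequence of extended moves along which $\bar V_i\to\bar V_{i-1}$. The enlarged set is still countable and sufficient, so Lemma 3.9 applies almost surely.

For $i=0$ we obtain the convergence of values. The remaining assertions follow from Proposition 3.4, which needs only countably many choices of $G$. $\square$

We turn to Stackelberg problems. A leader chooses a control $a$, and a follower chooses $v\in W_0^{1,p}$. Their costs are

$$I_1(a,v)=\int_\Omega f_1(\omega,x/\epsilon,v,\nabla v,a)\,dx,\qquad I_2(a,v)=\int_\Omega\big(f_2(\omega,x/\epsilon,v,\nabla v,a)-\zeta\cdot v\big)\,dx,$$

where $\zeta\in L^{p/(p-1)}$. For a tolerance $\kappa>0$, the pessimistic value is

$$S_\epsilon(\kappa)=\inf_a\ \sup\{I_1(a,v)\mid I_2(a,v)\le\inf I_2(a,\cdot)+\kappa\}.$$

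Define $\bar S(\kappa)$ in the same way, using extended moves and integrands averaged as in (4.1).

**COROLLARY 4.4.** *In case (R) or (P), let $f_1,f_2$ be stationary and satisfy (A1). Suppose that $|f_1|\le C(1+|\xi|^p)$ and $C^{-1}|\xi|^p-C\le f_2\le C(1+|\xi|^p)$. Then, almost surely,*

$$\lim_{\kappa\downarrow0}\liminf_{\epsilon\to0}S_\epsilon(\kappa)=\lim_{\kappa\downarrow0}\limsup_{\epsilon\to0}S_\epsilon(\kappa)=\lim_{\kappa\downarrow0}\bar S(\kappa).$$

*Proof.* Put $R=I_2-\inf_vI_2$ and $T_\epsilon(M)=\inf_a\sup_v(I_1-MR)$. Coercivity gives $|I_1|\le C(1+R)$. Hence $S_\epsilon(\kappa)\le T_\epsilon(M)+M\kappa$, and $T_\epsilon(M)\le S_\epsilon(\kappa)$ once $M$ exceeds a bound depending only on $C$ and $\kappa$. The same inequalities hold in the extended problem, where Jensen's inequality controls the term $\zeta\cdot v$.

Now $T_\epsilon(M)$ is the value of a three-player problem with $G=M\int\zeta\cdot(u_2-u_3)$ and integrand

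$$|\xi_1|^p+f_1(s_2,\xi_2,a_1)-Mf_2(s_2,\xi_2,a_1)+Mf_2(s_3,\xi_3,a_1).$$

This satisfies (A2) for large $M$. By Theorem 4.1, almost surely $T_\epsilon(M)\to\bar T(M)$ for all large integers $M$. All three limits in the statement therefore equal $\lim_{M\to\infty}\bar T(M)$. $\square$

*Remark 4.5.* The correctors cannot be eliminated by solving a cell problem first. In Example 3.1, maximize (4.1) over $\phi_2$, and then minimize over $\phi_1$ with $\langle\theta\phi_1'\rangle=b$ fixed. The result is

$$2\xi_1^2-2\xi_2^2+(b+\xi_2)^2.$$

The saddle value sets $b=-\xi_2$. The first player, however, has to choose $b$ before $\xi_2$ is known.

## 5. Application II: finite dimensional approximations

We now fix $f$ and $G$. For $1/h\in\mathbb N$, divide each cube of the grid of side $h$ into $d!$ simplices according to the order of the local coordinates. An *$h$-pair* has a continuous state that is affine on each simplex, and a control that is constant on each simplex. If its state vanishes on $\partial\Omega$, we call it an *$h$-move*.

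Each partial derivative of the nodal interpolant $I_hv$ is a difference quotient of $v$ in the same direction. Hence $I_h$ does not increase Lipschitz constants, and $\nabla I_hv\to\nabla v$ a.e. for Lipschitz $v$.

For $\mathbf h=(h_1,\dots,h_k)$, let $J_{\mathbf h}$ be the problem in which player $i$ is restricted to $h_i$-moves. It is finite dimensional when $A$ lies in a Euclidean space.

**THEOREM 5.1.** *Assume (A1)–(A3). If*

$$h_1\to0,\qquad h_{i+1}/h_i\to0\quad(1\le i<k),\tag{5.1}$$

*at any rates, then $\operatorname{val}J_{\mathbf h}\to\operatorname{val}J$ and $W_{\mathbf h}$ epi-converges to $\operatorname{cl}W$ in $L^p$. Asymptotically optimal discrete states of the first player are relatively compact in $L^p$, and their cluster points minimize $\operatorname{cl}W$.*

The proof needs an approximation property that is uniform in the earlier moves.

**LEMMA 5.2.** *Fix $\Lambda$ and $\eta>0$, and let the quantities in (5.1) be small enough. Let $\alpha_l$ be $\lambda_l$-Lipschitz $h_l$-moves for $l<i$, and put $F=f[\alpha_1]\cdots[\alpha_{i-1}]$. Then the position for $F$ of any $\lambda_i$-Lipschitz move is within $\eta$ of the position of a $\lambda_i$-Lipschitz $h_i$-move.*

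*Proof.* Fix $\delta\in(0,1)$. For each $E\in\mathcal F_{i-1}$, the positions of $\lambda_i$-Lipschitz $(1/N)$-pairs are $\delta/3$-dense in $\mathcal M(E)$ for all large $N$. To see this, take a finite net of positions, interpolate its states, approximate its controls in measure, and use (3.5). The integrands that do not depend on $x$ form a compact set for $\|\cdot\|$. Hence a single $N\ge1/\delta$ gives $\delta$-density for all of them.

Tile $\Omega$ by cubes $Q$ of side $Nh_i$ aligned with the $h_i$-grid, leaving out a set of measure at most $dNh_i$. The tiles cut by an earlier mesh have total measure at most $C\sum_{l<i}Nh_i/h_l$. On every other tile, the $D\alpha_l$ are constant. Also, the averages of $f$ over the tiles tend to $f$ in $\|\cdot\|$ as $Nh_i\to0$. So, when the quantities in (5.1) are small, there are $x$-independent $E^Q\in\mathcal F_{i-1}$ with

$$\operatorname{Av}\|F_Q-E^Q\|\le\delta.$$

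The required smallness does not depend on the earlier moves.

Let $P$ be the position of the given move. By the choice of $N$, there are $\lambda_i$-Lipschitz $h_i$-pairs $(v^Q,b^Q)$ on the tiles whose rescaled positions have distances $\delta_Q$ from $P_Q$ with $\operatorname{Av}\delta_Q\le3\delta$. Form $(v,b)$ by (3.7), with $t^3=3\delta$. Then $(I_{h_i}v,b)$ is a $\lambda_i$-Lipschitz $h_i$-move, and $\|I_{h_i}v-v\|_\infty\le Ch_i$. On each kept tile, $I_{h_i}v=v^Q/(1+t)$ outside a layer of relative measure $C(t+1/N)$. By (3.5) and Lemma 3.6(a), the position of this move is within $\Theta(\delta)+Ch_i$ of $P$. $\square$

*Proof of Theorem 5.1.* We first check that Theorem 2.1 holds within the class of $h$-moves, with constants independent of $h$ (compare [11]). For a piecewise affine state, the maximal function satisfies $g(x)\le C_2\,g(y)$ when $x$ and $y$ lie in the same simplex. Indeed, a ball about $x$ of radius at least $h$ lies in a comparable ball about $y$. An average over a smaller ball is at most the value of $|\nabla u|$ on a nearby simplex, and this is at most $Cg(y)$.

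Consequently, $u^{C_2\mu}=u$ on every simplex that meets $\{g\le\mu\}$, and $I_hu^{C_2\mu}$ is the required truncation. The bounds (2.1) and Lemma 3.5 therefore hold for the discrete problems, uniformly in $\mathbf h$.

Given $\eta>0$, choose $\Lambda$ so that restricting each player $i$ to $\lambda_i$-Lipschitz moves changes $\operatorname{val}J$ and every $\operatorname{val}J_{\mathbf h}$ by at most $k\eta$. Let the quantities in (5.1) be small. By Lemmas 5.2 and 3.7, after any discrete history obeying these Lipschitz bounds, restricting player $i$ to $h_i$-moves changes the extremum of $V_i^\Lambda$ by at most $\eta$. Backward induction gives

$$|\operatorname{val}J_{\mathbf h}-\operatorname{val}J|\le3k\eta.$$

This holds for every $G$, so the proof of Proposition 3.4 gives the other assertions. $\square$

The scheme of [6] uses one partition for both variables of a Lagrangian that is concave in the second. For general min/sup problems, the condition on the ratios in (5.1) cannot be dropped.

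*Example 5.3.* Let $d=k=p=2$, $m=1$, $A=\{(1,0),(0,1)\}$, $G=0$, and

$$f=|\xi_1|^2-\min\{\|\xi_2-a_1\|^2,\|\xi_2+a_1\|^2\},$$

where $\|\cdot\|$ is the Euclidean norm. We claim that $\operatorname{val}J=0$, whereas for every positive integer $N$,

$$\operatorname{val}J_{(h,h/N)}\le-\frac{1-h}{4N}.\tag{5.2}$$

Given $a_1$, the second player can approximate it in measure by a function constant on squares. On each square, that player uses a fine sawtooth of slope $\pm1$ in the prescribed direction, cut off near the edges. This makes the integral of the second term arbitrarily small, so $\operatorname{val}J=0$.

In the discrete problem, let $u_1=0$ and let $a_1$ be the checkerboard of side $h$. The interior lines of this checkerboard contain $2(1/h-1)N/h$ edges of the fine mesh. The two triangles adjacent to such an edge have the same tangential derivative $t$ of $u_2$, and different values of $a_1$. Their two penalties add up to at least $t^2+(1-|t|)^2\ge1/2$. Each triangle has area $h^2/(2N^2)$ and is counted at most twice. This gives (5.2).

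*Remark 5.4.* The theorems are qualitative, and the compactness arguments give no rates. They produce minimizers of $\operatorname{cl}W$ and $\operatorname{cl}\bar W$, but the extrema in (1.1) and in the extended problem need not be attained. Pointwise constraints on states or gradients are covered only through penalties that satisfy (A1)–(A3).
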